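# Long Steps in the Hybrid Alternating Method Cross Confluent Tensor Swamps in Nearly Logarithmic Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how fast the hybrid alternating extra-gradient and Newton's method of Zhang and Yang can pass through a swamp. We consider swamps in which groups of nearly proportional rank-one terms diverge, under two nondegeneracy conditions and from starting points close to the limit. When the local infimum is not attained, an explicit rule with step-sizes in their range reaches accuracy $\varepsilon$ in $O(\log^2(1/\varepsilon))$ sweeps. Step-sizes tuned to the limit need only $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ sweeps. Any method that changes one factor at a time and keeps the objective near the infimum needs $\Omega(\log(1/\varepsilon))$ updates. If it never increases the objective, its count is not $O(\varepsilon^{-a})$ for any $a<1/2$. Similar bounds hold for leaving a transient swamp. The conditions hold, for instance, for almost every third-order tensor without a best rank-two approximation.

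**Key words:** *alternating least-squares, extra-gradient, swamp, diverging components, long steps, lower bound*

**Mathematics Subject Classification:** *15A69, 65K05, 90C26, 90C60*

## 1 Introduction

In this paper, we study how much the choice of step-sizes can accelerate alternating methods for the canonical polyadic approximation problem

$$\min_{\boldsymbol X=(X_1,\dots,X_d)}F(\boldsymbol X)=\tfrac12\big\|\mathscr A-[\![X_1,\dots,X_d]\!]\big\|_F^2,\qquad X_i\in\mathbb R^{n_i\times R},\quad d\ge3.\tag{1.1}$$

Alternating least-squares (ALS) [1, 5] and its regularized version (RALS) [8] can spend very many sweeps in a swamp, where $F$ barely changes. A typical cause is a group of large rank-one terms that nearly cancel [14]. Such groups are unavoidable when (1.1) has no minimizer [4, 7]. Mohlenkamp [11] studied swamps as narrow valleys, and [12] quantified the slow progress of block coordinate descent along a valley.

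Zhang and Yang [17] proposed the hybrid alternating extra-gradient and Newton's method (HAEN) and observed that it resists swamps. Its distinctive feature is that the correction step-size may be arbitrarily large. Their analysis assumes bounded iterates and gives no rate. Moreover, their step-size range does not guarantee descent (Remark 2.1). We show that the non-descent part of this range gives an exponential speed-up over all descent methods that update one factor at a time.

Other remedies have a different scope. Over-relaxation has been analyzed at nondegenerate minimizers of matrix and tensor train problems [13]. Extrapolation [10] moves all factors at once, and the method of [15] changes the model. The closest result is that of Davis, Drusvyatskiy and Jiang [3]; see also [2]. They obtain $O(\log^2(1/\varepsilon))$ complexity for gradient descent near a minimizer with fourth-order growth. We borrow their idea of using short steps to reach the valley floor and then taking a long step. Their theorem does not apply here, since the limit lies at infinity and a step in one factor cannot follow the valley. We know of no earlier polylogarithmic bound for a block method with diverging components.

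Our results concern the *confluent swamps* of Definition 2.2. Each has a limiting value $F^*$. In a *terminal* swamp, the task is to reach $F\le F^*+\varepsilon$. In a *transient* swamp, the valley floor at the start lies about $\Delta$ below $F^*$, and the task is to get a fixed amount below $F^*$. For starts close to the limit, Theorems 5.3 and 6.1 give the following numbers of block updates.

| Method | Terminal swamp | Transient swamp |
|---|---|---|
| ALS, RALS | not $O(\varepsilon^{-a})$, $a<1$ | $\Omega(\Delta^{-1})$ |
| Any block method that never increases $F$ | not $O(\varepsilon^{-a})$, $a<\frac12$ | $\Omega(\Delta^{-1/2})$ |
| HAEN, explicit rule | $O(\log^2\frac1\varepsilon)$ | $O(\log^2\frac1\Delta)$ |
| HAEN, tuned step-sizes | $O(\log\frac1\varepsilon\log\log\frac1\varepsilon)$ | $O(\log\frac1\Delta\log\log\frac1\Delta)$ |
| Any block method keeping $F\le F^*+\delta_0$ | $\Omega(\log\frac1\varepsilon)$ | $\Omega(\log\frac1\Delta)$ |

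Here $\delta_0$ is a small constant. The first two transient bounds assume a start near the valley floor. The explicit rule has one parameter, which must be small enough for the given swamp. It uses neither $F^*$ nor the grouping of the components.

Sect. 2 fixes the setting and Sect. 3 states the step-size rules. Sect. 4 analyzes a single step. The upper and lower bounds are proved in Sects. 5 and 6. Sect. 7 verifies the assumptions for several classes of tensors, and Sect. 8 lists what remains open.

## 2 Preliminary

As in [17], $A_{(i)}$ is the mode-$i$ unfolding, and $M_{-i}$ is the Khatri-Rao product of the factors other than $X_i$. Put $H_i=M_{-i}^\top M_{-i}$, so that $\nabla_iF=X_iH_i-A_{(i)}M_{-i}$. A *block update* changes one factor in any way, and a *sweep* updates the blocks $1,\dots,d$ in turn. We write $[z^k]P$ for a coefficient of a polynomial $P$.

**The HAEN step.** Let $H=H_i$ and $\lambda=\lambda_{\max}(H)$. The step is

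$$\bar X_i=X_i-\beta\nabla_iF,\qquad X_i^+=X_i-\omega(\bar X_iH-A_{(i)}M_{-i})H^\dagger .$$

We call it *admissible* if $0<\beta<1/\lambda$ and $0<\omega<2/(1-\beta\lambda)$, which is the range of [17, Proposition 4.2]. With $\theta=\omega(1-\beta\lambda)$ and $\mu=\omega\beta\lambda$, it becomes

$$X_i^+=X_i-\nabla_iF\,\big(\theta I+\mu(I-H/\lambda)\big)H^\dagger.\tag{2.1}$$

The admissible steps are exactly those with $0<\theta<2$ and $\mu>0$.

**Remark 2.1.** The descent argument in [17] needs $\lambda_{\min}$ in place of $\lambda_{\max}$ in the bound on $\omega$. For example, take $\mathscr A=\boldsymbol e_1^{\circ3}+8\boldsymbol e_2^{\circ3}$ and $X_i=\operatorname{diag}(x_i,2)$, starting from $x=(\frac12,1,1)$. Use the admissible values $\beta=1/32$ and $\omega=2/(1-\beta\lambda_{\min}(H))$. The sweeps then alternate between $(\frac12,1,1)$ and $(\frac32,\frac13,3)$, and neither point is stationary. So Proposition 4.2 and Theorems 5.7 and 5.8 of [17] fail on the stated range. We do not use them.

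**Confluent groups.** Split $R=r_1+\dots+r_m$, with some $r_j\ge2$. Let $\mathcal Y$ be the space of families $Y=(\boldsymbol y_{i,j})$, where $\boldsymbol y_{i,j}(z)$ is a polynomial of degree less than $r_j$ with coefficients in $\mathbb R^{n_i}$. The coefficients with first index $i$ form a matrix $Y_i\in\mathbb R^{n_i\times R}$.

A *node vector* is $t=(t_1,\dots,t_m)$, where each $t_j\in\mathbb R^{r_j}$ has entries summing to zero. Put $\mathscr P_j(z)=\boldsymbol y_{1,j}(z)\circ\dots\circ\boldsymbol y_{d,j}(z)$. Using divided differences, define

$$\mathscr T(Y,t)=\sum_j\mathscr P_j[t_{j,1},\dots,t_{j,r_j}],\qquad \phi(Y,t)=\tfrac12\|\mathscr A-\mathscr T(Y,t)\|_F^2 .$$

The divided difference of $z^{r-1+k}$ at $r$ nodes is the complete symmetric polynomial of degree $k$ in those nodes. Hence $\mathscr T$ is a polynomial map, and

$$\mathscr T(Y,t)=\sum_j[z^{r_j-1}]\mathscr P_j+\tfrac12\sum_j|t_j|^2\mathscr Z_j+O(|t|^3),\qquad \mathscr Z_j=[z^{r_j+1}]\mathscr P_j.\tag{2.2}$$

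Let $q_j(z)=\prod_l(z-t_{j,l})$. We say that $(Y,t)$ *represents* $\boldsymbol X$ if the nodes in each group are distinct and column $(j,l)$ of $X_i$ equals $c_{i,j,l}\,\boldsymbol y_{i,j}(t_{j,l})$, for scalars with $\prod_ic_{i,j,l}=1/q_j'(t_{j,l})$. Then $F(\boldsymbol X)=\phi(Y,t)$, and $X_i=Y_iV_i$ with $V_i$ invertible.

As $t\to0$, the terms in a group with $r_j\ge2$ diverge and become proportional. Groups of size two give the familiar limits of [4, 14]. Groups of size one are ordinary components.

By multilinearity, $\mathscr T(Y,t)_{(i)}=Y_iN_i^\top$, where $N_i=N_i(Y,t)$ is polynomial and independent of $Y_i$. If $(Y,t)$ represents $\boldsymbol X$, then $N_i=M_{-i}V_i^\top$.

**Swamps.** Fix $Y^*\in\mathcal Y$, and put $F^*=\phi(Y^*,0)$ and $N_i^*=N_i(Y^*,0)$. Our first condition is the following.

**(A1)** Each $N_i^*$ has full column rank, $Y^*$ is a critical point of $\phi(\cdot,0)$, and the Hessian there is positive semidefinite with a kernel $K$ of dimension $dR-m$.

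Lemma 4.1 will show that the kernel cannot be smaller. Equip $\mathcal Y$ with the inner product whose norm is $|Z|^2=\sum_i\|Z_iN_i^{*\top}\|_F^2$. Let $B$ be the Hessian operator in this inner product, and let $J_i$ be the projector onto block $i$. Then $J_iBJ_i=J_i$.

By the implicit function theorem, $\phi(\cdot,t)$ has an analytic local minimizer $\hat Y(t)$ on $Y^*+K^\perp$, with $\hat Y(0)=Y^*$. The height of the valley floor is $h(t)=\phi(\hat Y(t),t)-F^*$.

**(A2)** $h(t)=h_p(t)+O(|t|^{p+1})$, where $h_p$ is a definite homogeneous form of degree $p\ge2$.

**Definition 2.2.** $Y^*$ is a *confluent swamp* if (A1) and (A2) hold. It is *terminal* if $h_p$ is positive definite, and *transient* if $h_p$ is negative definite.

The words terminal and transient are borrowed from [11]. Constants $c,C>0$, including those implied by $O(\cdot)$ and $\asymp$, depend only on $\mathscr A$ and $Y^*$ and may change from line to line.

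We say that $\boldsymbol X$ has *coordinates* $(\xi,t)$, where $\xi\in K^\perp$, if $(\hat Y(t)+\xi,t)$ represents it. For small coordinates,

$$F(\boldsymbol X)-F^*=h(t)+Q(\xi,t),\qquad Q=\tfrac12\langle B\xi,\xi\rangle+O\big((|\xi|+|t|)|\xi|^2\big)\asymp|\xi|^2,\tag{2.3}$$

where $Q$ is analytic. Every $H_i$ is invertible at such points.

## 3 The Proposed Methods

We measure the gradient by the computable quantity

$$\gamma=\Big(\sum_i\langle\nabla_iF\,H_i^{-1},\nabla_iF\rangle\Big)^{1/2}.$$

Fix a small $\eta>0$. A *short step* is (2.1) with $(\theta,\mu)=(\eta,\eta^2)$. A *long step* is (2.1) with $(\theta,\mu)=(\eta,\eta/\gamma)$, where $\gamma$ is evaluated at the current point. Both are admissible.

A *short sweep* consists of short steps. The *$i$-th long sweep* takes a long step in block $i$ and short steps in the other blocks.

> **HAEN with long steps**
>
> Settle. Then repeat the following *round*:
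>
> for $i=1,\dots,d$, perform the $i$-th long sweep and settle.

We give two ways to settle. The first is explicit.

> **(S1)** Perform short sweeps, and stop after the $k$-th one as soon as $\gamma\ge\exp(-\eta^2k)$.

The second uses the following auxiliary fact, which is proved in Appendix A.

**Lemma 3.1.** *Let $P_1,\dots,P_d$ be orthogonal projectors on a finite-dimensional Euclidean space, with trivial common kernel. Then some finite product of factors $I-\theta P_i$, with $\theta\in[0,2]$, is zero.*

We apply it on $K^\perp$ with the inner product $\langle B\cdot,\cdot\rangle$. Let $P_i\xi$ be the component of $J_iB\xi$ in $K^\perp$. These maps are idempotent because $J_iBJ_i=J_i$ and $BK=0$. They are self-adjoint because $\langle BP_i\xi,\xi'\rangle=\langle J_iB\xi,B\xi'\rangle$. Their common kernel is trivial. After inserting factors with $\theta=0$, the zero product becomes a fixed schedule of complete sweeps.

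Let $\tau$ be the value of $|t|$ at the beginning of the current round, or at the starting point for the first settling. A *cycle* runs this schedule with $\mu=\tau$ and with each $\theta$ moved to the nearest point of $[\tau,2-\tau]$. Its steps are admissible.

> **(S2)** Perform $\lceil\eta^{-2}\rceil$ short sweeps, then $\lceil\log_2\log(1/\tau)\rceil+p$ cycles, then $\lceil\eta^{-2}\rceil$ short sweeps.

Rule (S2) depends on the limit $Y^*$. Its purpose is to show how fast admissible step-sizes can be.

## 4 One-Step Properties

A block update changes $Y$ at fixed $t$. We first show that a change of $Y$ along $K$ amounts to a change of the nodes.

Let $\mathcal S$ be the space of families $s=(\pi_j,u_{2,j},\dots,u_{d,j})_{j\le m}$ of scalar polynomials of degree less than $r_j$, with $\pi_j(0)=0$. Its dimension is $dR-m$. In each group, dropping the index $j$, put

$$\sigma(z)=z+\pi(z)-\frac1r\sum_l\pi(t_l),\qquad t^s=(\sigma(t_l))_l=t+L_ts,$$

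$$w_i=1+u_i\quad(i\ge2),\qquad w_1=\frac{\sigma'(z)}{w_2\cdots w_d\prod_l\sigma[z,t_l]}.$$

Let $\Gamma_{s,t}Y$ consist of the polynomials $w_i(z)\boldsymbol y_i(\sigma(z))$. Products and inverses are computed modulo $q$. The linear map $\Gamma_{s,t}$ is analytic in small $(s,t)$, and $\Gamma_{0,t}=I$. The linear map $L_t$ is polynomial in $t$, and $L_0=0$.

**Lemma 4.1.** *(a) For small $s,t$ we have $\mathscr T(\Gamma_{s,t}Y,t)=\mathscr T(Y,t^s)$. If $(\Gamma_{s,t}Y,t)$ represents $\boldsymbol X$, then so does $(Y,t^s)$.*

*(b) Suppose all $\boldsymbol y^*_{i,j}(0)\ne0$, and let $\Lambda$ be the derivative of $s\mapsto\Gamma_{s,0}Y^*$ at $0$. If all polynomials of $\Lambda s$ in group $j$ are divisible by $z^{r_j-1}$, then $\pi_j=0$. Moreover, $\Lambda$ is injective.*

*Proof.* (a) Since $\sigma[z,z']$ is close to $1$, distinct nodes stay distinct. The new polynomial takes the value $w_i(t_l)\boldsymbol y_i(t^s_l)$ at $t_l$, and

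$$\prod_iw_i(t_l)=\prod_{l'\ne l}\frac{t_l-t_{l'}}{t^s_l-t^s_{l'}}.$$

Absorbing $w_i(t_l)$ into the scalars $c_{i,j,l}$ proves the second claim. The first follows for distinct nodes, and then for all small $t$ by continuity.

(b) The polynomials of $\Lambda s$ are $u_i\boldsymbol y_i^*+\pi\,(\boldsymbol y_i^*)'$ modulo $z^r$, where $u_1$ is defined by $\sum_iu_i=\pi'-r\pi/z$. Suppose that $\pi$ has lowest term $az^k$, with $a\neq0$ and $1\le k\le r-1$. The divisibility assumption gives $z^k\mid u_i\boldsymbol y_i^*$, and hence $z^k\mid u_i$, for every $i$. But $\sum_iu_i$ contains the term $(k-r)az^{k-1}\ne0$, a contradiction. Finally, $\Lambda s=0$ gives $\pi=0$ and then $u_i=0$. □

Until Sect. 7, $Y^*$ is a confluent swamp. The column of $N_i^*$ belonging to $z^{r_j-1}$ is the Kronecker product $\boldsymbol m_{i,j}$ of the vectors $\boldsymbol y^*_{l,j}(0)$, $l\ne i$. So these vectors are nonzero.

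By Lemma 4.1(a), every $\Gamma_{s,0}Y^*$ is a critical point of $\phi(\cdot,0)$. Thus $\Lambda$ maps $\mathcal S$ into $K$, and onto $K$ by dimension. We identify $\mathcal S$ with $K$. Let $K_0\subset K$ be the subspace on which all $\pi_j$ vanish.

Write $\rho=|\xi|+|t|$ and $g=|t|^p$. Define the slope $b(t)\in K$ of the valley by $\langle b(t),s\rangle=\langle\nabla h(t),L_ts\rangle$. The map $L_t$ vanishes on $K_0$, and the choice $\pi_j=z$ for all $r_j\ge2$ gives $L_ts=t$. By (A2) and Euler's identity,

$$b(t)\perp K_0,\qquad |b(t)|\asymp|h(t)|\asymp g,\qquad \|Db(t)\|\le C|t|^{p-1}.\tag{4.1}$$

Define $G\in\mathcal Y$ by $G_i=(Y_iN_i^\top-A_{(i)})N_i(N_i^\top N_i)^{-1}$. Thus $-G_i$ is the ALS step in $Y_i$.

**Lemma 4.2.** *Let $\boldsymbol X$ have small coordinates $(\xi,t)$.*

*(a) If $(\hat Y(t)+\xi+Z,t)$ represents $\boldsymbol X^+$ and $Z$ is small, then $\boldsymbol X^+$ has coordinates $(\xi^+,t+L_ts)$, where $s\in K$ and*

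$$s+\xi^+-\xi=Z+O\big((\rho+|Z|)|Z|\big).\tag{4.2}$$

*(b) At $\boldsymbol X$,*

$$G=b(t)+B\xi+O\big(\rho(|\xi|+g)\big),\qquad \gamma=(1+O(\rho))|G|\asymp|\xi|+g.\tag{4.3}$$

*Proof.* Put $\Psi_t(s+\xi)=\Gamma_{s,t}(\hat Y(t^s)+\xi)$. Then $\Psi_t(\xi)=\hat Y(t)+\xi$ and $D\Psi_0(0)=I$. The inverse function theorem gives $\Psi_t(\xi)+Z=\Psi_t(s+\xi^+)$ together with (4.2). Lemma 4.1(a) completes the proof of (a).

The same lemma gives

$$\phi(\Psi_t(s+\xi),t)=F^*+h(t^s)+Q(\xi,t^s).$$

At $s=0$, the gradient of the right side with respect to $s+\xi$ is $b(t)+B\xi+O(\rho|\xi|)$. Since $D\Psi_t(\xi)=I+O(\rho)$ and $N_i=N_i^*+O(\rho)$, the formula for $G$ follows. The matrices $N_i$ and $M_{-i}$ have the same range, so $\gamma^2=\sum_i\|G_iN_i^\top\|_F^2$. Finally, $b(t)\perp B\xi$. □

Part (a), with $\xi=0$, shows that every point represented by a pair near $(Y^*,0)$ has small coordinates. So our results apply to open sets of starting points, with arbitrary column scalings.

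The next lemma shows that the term of (2.1) containing $\mu$ always detects the direction of the valley. Let $\Pi_i$ be the orthogonal projector onto the span of $\boldsymbol m_{i,1},\dots,\boldsymbol m_{i,m}$, and put

$$a_i(v)=\|v_iN_i^{*\top}(I-\Pi_i)\|_F^2 .$$

**Lemma 4.3.** *(a) At small coordinates, the step (2.1) changes $Y_i$ by $Z_i$, where*

$$Z_iN_i^\top=-G_iN_i^\top(\theta I+\mu E),\qquad 0\preceq E\preceq I,\qquad E\succeq I-\Pi_i-C\rho I.\tag{4.4}$$

*If $0\le\theta\le2$ and $0\le\mu\le1$, then*

$$s+\xi^+-\xi=-\theta J_i\big(b(t)+B\xi\big)+O\big((\theta\rho+\mu)(|\xi|+g)\big).\tag{4.5}$$

*(b) There is $c_0>0$ such that $\sum_ia_i(v)\ge c_0$ for every unit vector $v\in K$ orthogonal to $K_0$.*

*Proof.* (a) Write $M=M_{-i}$ and $E=I-MM^\top/\lambda$. Multiplying (2.1) by $M^\top$ gives the identity in (4.4). Each column of $M$ is a multiple of some $\boldsymbol m_{i,j}+O(\rho)$. Hence $\|(I-\Pi_i)M\|\le C\rho\|M\|$, whatever the column scalings are. Since $\lambda=\|M\|^2$, we obtain

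$$MM^\top/\lambda=\Pi_iMM^\top\Pi_i/\lambda+O(\rho)\preceq\Pi_i+C\rho I.$$

Estimate (4.5) now follows from (4.2)–(4.4).

(b) The columns of $N_i^*$ are independent. So $a_i(v)=0$ means that only the coefficients of the powers $z^{r_j-1}$ in $v_i$ can be nonzero. If this holds for every $i$, then $v\in K_0$ by Lemma 4.1(b). Compactness gives the claim. □

## 5 Convergence Analysis

The proof has three steps. We first show that settling returns to the valley floor with almost no net motion along $K$. We then show that the $d$ long steps of a round together move downhill along $K$. Finally, we count the rounds.

We take $\eta$ small, and then $\delta_\eta\le\eta$ small in terms of $\eta$. The constants $c,C$ do not depend on $\eta$.

Consider one round, or the first settling. Let $\bar t$ be the node vector at its beginning, and put

$$\tau=|\bar t|\le\delta_\eta,\qquad \bar g=\tau^p,\qquad \bar b=b(\bar t).$$

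Lemma 4.2(a) assigns an increment $s$ to each step. Let $S$ be the sum of the increments so far, and let $\ell$ be the sum of their norms.

We work under the provisional bounds $|\xi|,\ell\le\sqrt\eta$. The estimates below give $|\xi|,\ell\le C\eta$, so by induction over the steps the provisional bounds never fail. They imply $\rho\le C\sqrt\eta$. By (4.1) and Taylor's formula, they also imply

$$|t-\bar t|\le C\ell\tau,\qquad b(t)=\bar b+O(\ell\bar g),\qquad h(t)=h(\bar t)+\langle\bar b,S\rangle+O(\ell^2\bar g).\tag{5.1}$$

**Lemma 5.1.** *Suppose that settling begins with $|\xi|\le2\eta$. Then it keeps $|\xi|\le C\eta$, adds at most $C\eta$ to $\ell$, changes $S$ by at most $C\eta^{3/2}$, and ends with*

$$|\xi|\le C\sqrt\eta\,\bar g.\tag{5.2}$$

*It takes at most $C\eta^{-2}\log(1/\tau)$ sweeps under (S1), and at most $C(\eta^{-2}+\log\log(1/\tau))$ sweeps under (S2).*

*Proof.* Sum (4.5) over a short sweep, and use $\sum_iJ_i=I$. This gives

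$$(S^+-S)+(\xi^+-\xi)=-\eta(\bar b+B\xi)+O\big(\eta^{3/2}(|\xi|+\bar g)\big).$$

The components in $K^\perp$ and $K$ satisfy

$$|\xi^+|\le(1-c\eta)|\xi|+C\eta^{3/2}\bar g,\qquad |S^+-S|\le C\eta^{3/2}|\xi|+C\eta\bar g.$$

Also $\ell^+-\ell\le C\eta(|\xi|+\bar g)$. Therefore $k$ consecutive short sweeps give

$$\begin{aligned}|\xi_k|&\le e^{-c\eta k}|\xi_0|+C\sqrt\eta\,\bar g,\\ |S_k-S_0|&\le C\sqrt\eta\,|\xi_0|+Ck\eta\bar g,\\ \ell_k-\ell_0&\le C|\xi_0|+Ck\eta\bar g.\end{aligned}\tag{5.3}$$

*Rule (S1).* By (4.3), $\gamma\ge c\bar g$. So the rule stops at some $k\le C\eta^{-2}\log(1/\tau)$. For small $\delta_\eta$ we then have $k\eta\bar g\le\eta^2$, which gives the bounds on $S$ and $\ell$. At the stopping time,

$$e^{-c\eta k}\le e^{-\eta^2k}\le\gamma\le C(|\xi_k|+\bar g).$$

Substituting into (5.3) gives $|\xi_k|\le C\eta(|\xi_k|+\bar g)+C\sqrt\eta\,\bar g$, and (5.2) follows.

*Rule (S2).* By (5.3), the first short sweeps end with $|\xi|\le\eta^2$ and obey the required bounds on $S$ and $\ell$. By (4.5), a step of a cycle with scheduled parameter $\theta$ satisfies

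$$\xi^+=(I-\theta P_i)\xi+O\big((|\xi|+\tau)|\xi|+\bar g\big),\qquad |s|\le C(|\xi|+\bar g).$$

The linear parts multiply to zero. Hence the norms $x_n$ of $\xi$ after $n$ cycles satisfy

$$x_{n+1}\le C(x_n^2+\tau x_n+\tau^p)\le C'\max(x_n,\tau)^2,\tag{5.4}$$

where we take $C'\ge1$. For $C'\eta^2\le1/e$, induction gives

$$x_n\le\max\big(\tau,\,(C'\eta^2)^{2^n}/C'\big).$$

Thus $x_n\le\tau$ after $\lceil\log_2\log(1/\tau)\rceil$ cycles. From then on $x_{n+1}\le C(\tau x_n+\tau^p)$, so $p$ further cycles give $|\xi|\le C\bar g$.

Together the cycles add at most $C\sum_n(x_n+\bar g)\le C\eta^2$ to $\ell$, and so they change $S$ by at most this amount. Applying (5.3) to the last short sweeps proves (5.2) and the remaining bounds. □

**Lemma 5.2.** *Each round that begins with $\tau\le\delta_\eta$ keeps $|\xi|\le C\eta$ and $\tau/2\le|t|\le2\tau$. It ends with (5.2) and*

$$h(t)\le h(\bar t)-c\eta\,|h(\bar t)|.\tag{5.5}$$

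*Proof.* Every long sweep follows a settling, and $|t|$ changed by at most a factor $2$ in the preceding round or first settling. So each long sweep begins with $|\xi|\le C\sqrt\eta\,\bar g$. The short steps before the long step preserve a bound of this form.

Put $v=\bar b/|\bar b|$. At the long step in block $i$, (4.3) and (5.1) give $G/\gamma=v+O(\sqrt\eta)$. Therefore (4.4) yields

$$Z_iN_i^{*\top}=-\eta\,v_iN_i^{*\top}E+O(\eta^{3/2}).$$

The bounds on $E$ now give

$$|Z|\le\eta+C\eta^{3/2},\qquad \langle v,Z\rangle\le-\eta\,a_i(v)+C\eta^{3/2}.$$

Since $v\in K$, (4.2) shows that $\langle v,s\rangle=\langle v,Z\rangle+O(\eta^{3/2})$.

The short steps of this sweep change $\xi$, $S$ and $\ell$ by $O(\eta^2)$. Hence the sweep ends with $|\xi|\le2\eta$, and Lemma 5.1 applies to the next settling. Summing over the round and using (4.1) and Lemma 4.3(b), we obtain

$$\ell\le C\eta,\qquad \langle v,S\rangle\le-\eta\sum_ia_i(v)+C\eta^{3/2}\le-\tfrac12c_0\eta.$$

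The claims follow from (5.1), because $|\bar b|\asymp|h(\bar t)|\asymp\bar g$. □

We can now state the main result. Put $T(x)=\log^2(1/x)$ for rule (S1), and $T(x)=\log(1/x)\log\log(1/x)$ for rule (S2).

**Theorem 5.3** (Upper bounds)**.** *Let $Y^*$ be a confluent swamp. For every sufficiently small $\eta>0$, there are $\delta,\varepsilon_0,C_\eta>0$ with the following property. Start HAEN with long steps at a point with coordinates $|\xi_0|\le\eta$ and $|t_0|\le\delta$, and put $\Delta=|t_0|^p$.*

*(a) If the swamp is terminal, then for every $\varepsilon\in(0,\Delta]$ an iterate with $F\le F^*+\varepsilon$ is reached within $C_\eta T(\varepsilon)$ sweeps.*

*(b) If the swamp is transient, then an iterate with $F\le F^*-\varepsilon_0$ is reached within $C_\eta T(\Delta)$ sweeps.*

*Until then, all steps are admissible and all intermediate points satisfy $F\le F^*+C\eta^2$.*

*Proof.* The first settling changes $|t|$ by at most a factor $2$, and its cost is within the claimed bounds. At the end of each settling, (2.3) and (5.2) give $|F-F^*-h(t)|\le|h(t)|/2$.

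(a) By (5.5), each round multiplies $h$ by at most $1-c\eta$. In particular $|t|\le C|t_0|\le\delta_\eta$ throughout, if $\delta$ is small. After $O(\eta^{-1}\log(1/\varepsilon))$ rounds we have $h\le\varepsilon/2$. Every round needed to reach this point begins with $\tau^p\ge c\varepsilon$. So Lemma 5.1 bounds its cost by a multiple of $\log(1/\varepsilon)$ under (S1), or of $\log\log(1/\varepsilon)$ under (S2).

(b) While $\tau\le\delta_\eta$, each round multiplies $|h|$ by at least $1+c\eta$. Thus $\tau\ge c|t_0|$ in every round. After $O(\eta^{-1}\log(1/\Delta))$ rounds we have $\delta_\eta<|t|\le2\delta_\eta$. At that point $F-F^*\le-c\delta_\eta^p=:-\varepsilon_0$. Lemma 5.1 again bounds the cost of each round.

The bound on intermediate values follows from (2.3), since $|\xi|,|t|\le C\eta$. □

## 6 Lower Bounds

The following bounds allow any order of the blocks. Parts (a) and (b) also allow any update direction.

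**Theorem 6.1** (Lower bounds)**.** *Let $Y^*$ be a confluent swamp. There is $\delta_0>0$ with the following property. Apply any sequence of block updates to a point with coordinates $|\xi_0|+|t_0|\le\delta_0$. Put $\Delta=|t_0|^p$, and let $f_k$ be the value of $F-F^*$ after $k$ updates.*

*(a) Suppose $f_k\le\delta_0$ for all $k$. Then $f_k\ge c\,2^{-pk}\Delta$ in a terminal swamp, and $f_k\ge-C\,2^{pk}\Delta$ in a transient swamp.*

*(b) Suppose $f_k$ is nonincreasing. In a terminal swamp, $\sum_k\sqrt{f_k}=\infty$. In a transient swamp with $|\xi_0|^2\le\Delta$, we have $f_k\ge-C\Delta$ for all $k\le c\Delta^{-1/2}$.*

*(c) Suppose every update is an ALS or RALS step. In a terminal swamp, $f_k$ is not $O(k^{-a})$ for any $a>1$. In a transient swamp with $|\xi_0|^2\le\Delta$, we have $f_k\ge-C\Delta$ for all $k\le c\Delta^{-1}$.*

*Proof.* A change $Z$ in block $i$ changes $F$ by exactly

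$$\langle G_iN_i^\top,Z_iN_i^\top\rangle+\tfrac12\|Z_iN_i^\top\|_F^2.$$

At small coordinates, (4.3) therefore shows that the $k$-th change $Z^{(k)}$ satisfies

$$|Z^{(k)}|\le C\Big(|\xi_k|+|t_k|^p+\sqrt{\max(f_{k+1}-f_k,0)}\Big).\tag{6.1}$$

Here the subscript $k$ counts updates.

(a) Choose a small $\delta_1$, and then $\delta_0$ much smaller than $\delta_1^p$. Suppose the $k$-th point has coordinates in the region where (2.3) holds, with $|t_k|\le\delta_1$. Then $|\xi_k|^2\le C\delta_1^p$ and $f_{k+1}-f_k\le C\delta_1^p$. So $|\xi_k|+|Z^{(k)}|\le C\delta_1$. By Lemma 4.2(a), the next point again has coordinates in that region, and

$$|t_{k+1}-t_k|\le C|Z^{(k)}|\,|t_k|\le\tfrac12|t_k|.\tag{6.2}$$

In a terminal swamp, $h(t_{k+1})\le f_{k+1}\le\delta_0$ forces $|t_{k+1}|\le\delta_1$. The induction continues forever, and $f_k\ge h(t_k)\ge c2^{-pk}\Delta$.

In a transient swamp, the induction continues while $2^k|t_0|\le\delta_1$, and it gives $f_k\ge h(t_k)\ge-C2^{pk}\Delta$. For larger $k$, the same bound follows from $F\ge0$ after enlarging $C$.

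(b) We have $f_0\le C\delta_0^2\le\delta_0$, so the preceding argument applies. In a terminal swamp, (6.2) implies

$$\inf_kf_k>0\quad\text{whenever}\quad\sum_k|Z^{(k)}|<\infty,\tag{6.3}$$

because $|t_k|$ then stays away from zero. By (2.3) and (6.1), $|Z^{(k)}|\le C\sqrt{f_k}$. So a finite sum $\sum_k\sqrt{f_k}$ would contradict (6.3).

In a transient swamp, as long as $|t_k|\le2|t_0|$ we have

$$c|\xi_k|^2\le f_0-h(t_k)\le C\Delta.$$

Thus $f_k\ge-C\Delta$ and $|Z^{(k)}|\le C\sqrt\Delta$. By (6.2), $|t_k|$ cannot exceed $2|t_0|$ until the sum of the norms $|Z^{(k)}|$ exceeds a positive constant. This takes at least $c\Delta^{-1/2}$ updates.

(c) An ALS or RALS step decreases $F$ by at least $\frac12\|Z_iN_i^\top\|_F^2$. By the Cauchy-Schwarz inequality,

$$\sum_{n\le k<n'}|Z^{(k)}|\le C\sqrt{(n'-n)(f_n-f_{n'})}.$$

In a terminal swamp, suppose $f_k=O(k^{-a})$ with $a>1$. Summing over dyadic intervals gives $\sum_k|Z^{(k)}|<\infty$, which contradicts (6.3). In a transient swamp, the sum of the first $n$ norms is at most $C\sqrt{n\Delta}$, up to and including the first update after which $|t_k|>2|t_0|$. So that update has $n\ge c/\Delta$. □

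**Remark 6.2.** For small $\eta$, the runs of Theorem 5.3 satisfy the hypothesis of part (a). Thus rule (S2) is optimal in this class up to the factor $\log\log$. If a descent method reached every small accuracy $\varepsilon$ in $O(\varepsilon^{-a})$ updates with $a<1/2$, then $f_k=O(k^{-1/a})$, contrary to (b). So the increases of $F$ in our method cannot be avoided.

## 7 Examples

We now verify the assumptions when every $Y_i^*$ has full column rank. Let $D=\partial_Y\mathscr T(Y^*,0)$, and evaluate the tensors $\mathscr Z_j$ of (2.2) at $Y^*$.

**Lemma 7.1.** *If every $Y_i^*$ has full column rank, then so does every $N_i^*$, and $\dim\ker D=dR-m$. The tensors $\mathscr Z_j$ with $r_j\ge2$ are linearly independent modulo the range of $D$.*

*Proof.* Let $\mathcal R=\prod_j\mathbb R[z]/(z^{r_j})$ and $\psi(a)=\sum_j[z^{r_j-1}]a_j$. The pairing $\psi(aa')$ is nondegenerate.

View tensors as multilinear forms in vectors $\zeta_i\in\mathbb R^{n_i}$. The elements $a_i=(\zeta_i^\top\boldsymbol y^*_{i,j})_j$ range over all of $\mathcal R$, and $\mathscr T(Y^*,0)=\psi(a_1\cdots a_d)$. A variation $\dot Y_i$ contributes $\psi(\dot a_i\prod_{l\ne i}a_l)$. This vanishes identically only if $\dot Y_i=0$, which proves the claim about $N_i^*$.

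Suppose $D\dot Y=\sum_j\nu_j\mathscr Z_j$. Taking $\zeta_i$ with $a_i=0$ gives $\dot a_i=0$, so $\dot a_i$ is a linear function of $a_i$. Write $\dot a_i=u_ia_i+\partial_ia_i$ with $\partial_i1=0$, and put $u=\sum_iu_i$. Then

$$\psi(u\,a_1\cdots a_d)+\sum_i\psi\Big(\partial_ia_i\prod_{l\ne i}a_l\Big)=\sum_j\nu_j[z^{r_j+1}](a_{1,j}\cdots a_{d,j}),\tag{7.1}$$

where the products on the right are not reduced.

Put $a$ and $a'$ in two slots and $1$ elsewhere, and then move $a$ to a third slot. This shows that all $\partial_i$ equal one map $\partial$. Next compare the arguments $(a,a',a'',1,\dots)$ and $(aa',1,a'',1,\dots)$. We get

$$\psi\big((a\,\partial a'+a'\partial a-\partial(aa'))\,a''\big)=\sum_j\nu_j[z^{r_j+1}](\kappa_ja''_j),\tag{7.2}$$

where $\kappa_j$ is the part of the unreduced product $a_ja_j'$ of degree at least $r_j$. So the Leibniz rule holds whenever no reduction occurs.

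Let $1_j$ and $z_j$ be the unit and the variable of the $j$-th factor. It follows that $\partial1_j=0$, that $\partial z_j$ lies in the $j$-th factor, and that $\partial z_j^k=kz_j^{k-1}\partial z_j$ for $k<r_j$.

For $r_j\ge2$, take $a=z_j$ and $a'=z_j^{r_j-1}$ in (7.2). The choice $a''=z_j$ gives $\nu_j=0$. The choice $a''=1$ shows that $\partial z_j$ has no constant term. Hence $\partial$ depends on at most $R-m$ parameters, and it determines $u$ through (7.1). Therefore

$$\dim\ker D\le R-m+(d-1)R=dR-m.$$

Lemma 4.1 gives the reverse inequality. □

**Proposition 7.2.** *Fix $r_1,\dots,r_m$, and consider only points $Y^*$ whose matrices $Y_i^*$ have full column rank.*

*(a) If $\mathscr A=\mathscr T(Y^*,0)$, then $Y^*$ is a terminal confluent swamp with $p=4$.*

*(b) For almost every $\mathscr A$, the following holds with $p=2$. If $(Y^*,0)$ is a local minimizer of $\phi$, then $Y^*$ is a terminal confluent swamp. If only one $r_j$ exceeds $1$, then every local minimizer $Y^*$ of $\phi(\cdot,0)$ is a confluent swamp.*

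*(c) If $R\le\min_in_i$, then both types of confluent swamp occur on nonempty open sets of tensors.*

*Proof.* Under (A1), (2.2) gives $\hat Y(t)=Y^*+O(|t|^2)$ and

$$h(t)=\sum_j\alpha_j|t_j|^2+O(|t|^3),\qquad \alpha_j=-\tfrac12\langle\mathscr A-\mathscr T(Y^*,0),\mathscr Z_j\rangle.\tag{7.3}$$

(a) The Hessian form is $\|DZ\|_F^2$, so (A1) follows from Lemma 7.1. By (2.2),

$$h(t)=\tfrac18\operatorname{dist}^2\Big(\sum_j|t_j|^2\mathscr Z_j,\ \operatorname{ran}D\Big)+O(|t|^5).$$

The quartic form is positive definite by the same lemma.

(b) By Lemmas 4.1 and 7.1, the full-rank points are covered by countably many charts $(s,Y)\mapsto\Gamma_{s,0}Y$. In each chart, $Y$ runs over a slice that $\mathscr T(\cdot,0)$ embeds as a manifold $\mathcal M$. The function $\phi(\cdot,0)$ is independent of $s$, and it equals half the squared distance from $\mathscr A$ to the point of $\mathcal M$.

The signs of the $\alpha_j$ at a critical point are also independent of $s$. Indeed, $\Gamma_{s,t}-\Gamma_{s,0}=O(|t|^2)$ by symmetry in the nodes. Comparing quadratic terms in $\phi(\Gamma_{s,t}Y,t)=\phi(Y,t^s)$ then shows that $\alpha_j$ is multiplied by $(1+\pi_j'(0))^2$.

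For almost every $\mathscr A$, the squared distance has only nondegenerate critical points on $\mathcal M$ [9, §6]. So local minimizers satisfy (A1). For $r_j\ge2$, Lemma 7.1 shows that the normal vectors orthogonal to $\mathscr Z_j$ form a subbundle of codimension one in the normal bundle of $\mathcal M$. Its image under the map that adds a normal vector to its base point has measure zero. Thus, for almost every $\mathscr A$, all these $\alpha_j$ are nonzero. Both claims follow from (7.3), since $h\ge0$ at a local minimizer of $\phi$.

(c) By Lemma 7.1, there is $\mathscr N\perp\operatorname{ran}D$ with $\langle\mathscr N,\mathscr Z_j\rangle=1$ whenever $r_j\ge2$. Take $\mathscr A=\mathscr T(Y^*,0)+\epsilon\mathscr N$ with small $\epsilon\ne0$. The minimum on $\mathcal M$ is nondegenerate, and $\alpha_j=-\epsilon/2$. Nondegeneracy and the signs persist under small changes of $\mathscr A$. □

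**Example 7.3** ($2\times2\times2$, $R=2$)**.** Let $\boldsymbol y_i^*=\boldsymbol e_1+z\boldsymbol e_2$ and

$$\mathscr A=\boldsymbol e_2\circ\boldsymbol e_1\circ\boldsymbol e_1+\boldsymbol e_1\circ\boldsymbol e_2\circ\boldsymbol e_1+\boldsymbol e_1\circ\boldsymbol e_1\circ\boldsymbol e_2+\epsilon\,\boldsymbol e_2^{\circ3},$$

with $|\epsilon|$ small. Here $\mathscr Z_1=\boldsymbol e_2^{\circ3}$ is orthogonal to the range of $D$. The swamp is terminal for $\epsilon\le0$ and transient for $\epsilon>0$. In the latter case $\mathscr A=\mathscr T(Y^*,(\sqrt\epsilon,-\sqrt\epsilon))$ has rank two. So the exponential separation also occurs for noise-free tensors of exact rank $R$.

**Example 7.4** ($d=3$, $R=2$)**.** De Silva and Lim [4] proved that a third-order tensor of rank greater than two which is a limit of rank-two tensors has the form $\mathscr T(Y^*,0)$, with one group of size two and all $Y_i^*$ of full column rank. If (1.1) has no minimizer, its infimum is therefore attained by $\phi$ at such a pair $(Y^*,0)$. By Proposition 7.2(b), outside a null set of tensors this $Y^*$ is a terminal confluent swamp with $F^*=\inf F$.

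## 8 Concluding Remarks

In a confluent swamp, the step-size range of Zhang and Yang allows a polylogarithmic number of sweeps, whereas descent methods that update one factor at a time need polynomially many. Among block methods that keep the objective near $F^*$, the best possible count is determined up to a factor $\log\log$. We do not know whether that factor can be removed.

The results are local and assume exact arithmetic. The permitted size of $\eta$ depends on the swamp, and we have not tested the rules numerically. Saddle-shaped valley floors are not covered, nor are the non-proportional diverging groups constructed in [16].

## A Proof of Lemma 3.1

The cone argument below is a standard device in geometric control theory; compare [6].

Let $\Sigma$ be the set of all finite products in the lemma. It is closed under multiplication and transposition. The space is an orthogonal sum of minimal subspaces invariant under all $P_i$. If each summand is annihilated by some element of $\Sigma$, then the product of these elements is zero. So we may assume that there is no proper nonzero invariant subspace.

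Let $\bar\Sigma$ be the closure of the set of positive multiples of elements of $\Sigma$. It contains the compact closure $\mathcal G$ of the group generated by the reflections $I-2P_i$. By the Lie product formula,

$$\mathcal L=\{C:\ \exp(-xC)\in\bar\Sigma\ \text{ for all }x\ge0\}$$

is a convex cone. It contains $\pm I$. It also contains $UP_iU^\top$ for every $U\in\mathcal G$, because $\exp(-xP_i)=I-(1-e^{-x})P_i$.

The Haar average of $UP_iU^\top$ is symmetric and commutes with $\mathcal G$, so it equals a scalar matrix $aI$. As the barycenter of a measure with full support on the orbit of $P_i$, it lies in the relative interior of the convex hull of that orbit. Hence $aI+\epsilon(aI-P_i)\in\mathcal L$ for some $\epsilon>0$, and so $-P_i\in\mathcal L$. It follows that

$$P_i=\lim_{x\to\infty}e^{-x}\exp(xP_i)\in\bar\Sigma.$$

Let $M\in\Sigma$ have minimal rank, and suppose $M\ne0$. Choose $i$ and a vector $w$ with $P_iMw\ne0$. Approximating $P_i$ by positive multiples of elements of $\Sigma$, we find $M'\in\Sigma$ such that $N=M'M$ satisfies

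$$\langle Nw,(I-2P_i)Nw\rangle<0.$$

For $\theta\in[0,2]$, the symmetric matrix $N^\top(I-\theta P_i)N$ belongs to $\Sigma$ and vanishes on $\ker N$. On $(\ker N)^\perp$, it is positive definite at $\theta=0$ and has a negative eigenvalue at $\theta=2$. It is therefore singular on that subspace for some intermediate $\theta$. Its rank is then less than $\operatorname{rank}N\le\operatorname{rank}M$, a contradiction. □
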